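# On the sharpness of the dual frame criterion for separating pointlike and curvelike singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Goeßmann guarantee separation by $l_1$-minimization in general frames by bounding the joint concentration by the cluster coherence, minimized over all duals. We determine, up to factors of $\log j$, how much this bound can lose for frames of wavelet molecules in the plane. For every such frame and every finite cluster of functions with frequencies at most $4^j$, the loss is at most $Cj\log j$, with no assumption on the duals. We construct a frame and clusters for which it is at least $cj/\log j$. For each $\alpha\in[1,2)$, the construction also gives a frame which, paired with bandlimited $\alpha$-shearlets, separates points from a horizontal segment through the origin with error $O(2^{-Nj})$ for all $N$, although no dual satisfies the criterion for any cluster capturing the segment. In three dimensions the loss can be exponential in $j$.

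## 1. Introduction

Many images superpose structures of different dimension, such as clusters and filaments in a galaxy survey, and one would like to study each structure by itself. A well-tested approach to this *geometric separation* problem picks one frame for each component and minimizes the $l_1$ norm of the analysis coefficients. Donoho and Kutyniok [5] proved that wavelets and curvelets separate points from curves in this way at fine scales. Their method was carried over to shearlets [11] and to three dimensions [8]. It has two steps. The error is controlled by the *joint concentration*, a supremum over all images. This is in turn bounded by the *cluster coherence*, which only involves inner products of frame elements.

These papers use Parseval frames. Do and Goeßmann [4] admitted arbitrary frames by measuring the coherence against a dual and taking the infimum over all duals. With an explicit dual pair of bandlimited $\alpha$-shearlets, they separated points from a line segment with error $O(2^{-Nj})$ at scale $j$. Both [4] and its multi-component extension [3] verify the criterion with well localized duals.

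We ask what the criterion loses when no such dual is at hand. For frames localized over a lattice, the canonical dual inherits the localization [7, 9]. For multiscale systems this fails, by examples going back to Tchamitchian [16]. The best general bound we know comes from the Kadec–Snobar theorem, and says that the loss is at most the square root of the cluster size. A square root gap also limits the verifiable conditions of compressed sensing [10]. Since a segment occupies about $2^{\alpha j}$ shearlets, this leaves room for an exponential improvement of the criterion.

### 1.1. Our contributions

Our results concern real frames of wavelet molecules (Definition 2.1).

First, we exclude an exponential improvement in the plane. For finite clusters with frequencies at most $4^j$, the loss is at most $Cj\log j$ (Theorem 3.3). The infimum over duals is essential here, since the canonical dual can lose an exponential factor (Remark 4.3).

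Second, we show that the loss can be as large as $cj/\log j$ (Theorem 4.2), and that it can be exponential in three dimensions (Proposition 4.4).

Finally, we show that the loss matters for the image model and the $\alpha$-shearlets of [4]. Our frame separates points from a horizontal segment through the origin as accurately as in [4]. Yet the coherence of every cluster capturing the segment tends to infinity, whichever dual is used (Theorem 5.1). The frames in our examples consist of short combinations of neighboring Meyer wavelets. They are not affine systems.

Several tools are borrowed. The weighted estimate in Lemma 3.4 follows Combes and Thomas [1], and the determinant argument in Lemma 3.6 is modeled on dimension bounds for harmonic functions [12]. Building one linear solution operator from a hierarchical decomposition is familiar from oblivious routing [14]. Inequality (9) expresses complex uniform convexity [2].

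## 2. Formulation of the problem

### 2.1. Notation and basic definitions

All images and frame elements are real-valued, and $\langle t\rangle=(1+|t|^2)^{1/2}$. Constants $c,C>0$ may depend on the frames and the image model, but never on the scale.

For a frame $\Theta=\{\theta_a\}$ we write $\Theta^*f=(\langle f,\theta_a\rangle)_a$. As in [4], $\mathbb D_\Theta$ is the set of *synthesis pseudo-duals*. These are the sequences $\Theta^d=\{\theta_a^d\}$ with $f=\sum_a\langle f,\theta_a\rangle\theta^d_a$ for all $f$. The Bessel sequences among them are the dual frames.

Let $\varphi,\psi$ be the Meyer scaling function and wavelet [13], so that $\sum_m\varphi(\cdot-m)=1$. Let $\{e_p\}$ be the associated inhomogeneous orthonormal basis of $L^2(\mathbb R^2)$. Each index has a level $l(p)\in\mathbb N_0$ and a position $y_p\in2^{-l(p)}\mathbb Z^2$. There are three wavelets for each level and position, and also a scaling function at level $0$. Wavelets of level $l$ have Fourier support in $\frac13 2^l\le|\xi|_\infty\le\frac43 2^l$. For a sequence $x=(x_p)$, we denote its restrictions to the indicated levels by $x_{[m]}$, $x_{<k}$ and $x_{\ge k}$.

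**Definition 2.1.** A frame $\Theta$ for $L^2(\mathbb R^2)$ is a *frame of wavelet molecules* if its indices have levels $l(a)\in\mathbb N_0$ and positions $y_a$ such that each square of side $2^{-l}$ contains at most $C$ indices of level $l$, and
$$|\langle\theta_a,e_p\rangle|\le C\,\omega(a,p)^{-14},\qquad \omega(a,p)=2^{|l(a)-l(p)|}+2^{\max\{l(a),l(p)\}}|y_a-y_p|.$$

This is an almost diagonality condition in the sense of [6]. It holds for wavelet frames whose generators have enough smoothness, decay and vanishing moments. Summing level by level gives
$$\sup_p\sum_a\omega(a,p)^{-3}+\sup_a\sum_p\omega(a,p)^{-3}<\infty. \tag{1}$$

We use two consequences of the Kadec–Snobar theorem, see [17, III.B].

**(K1)** A closed subspace of codimension $D$ in a Banach space is the range of a projection of norm at most $2+\sqrt D$.

**(K2)** An operator $U$ of rank $D$, defined on a subspace of a Banach space, extends to the whole space with the same range and with norm at most $\sqrt D\,\|U\|$.

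### 2.2. Outline

Section 3 proves the upper bound on the loss. Section 4 constructs the frames which show its sharpness. Section 5 applies the planar construction to points and segments, and Section 6 lists the remaining questions.

### 2.3. Rec{}overy via $l_1$-minimization

Given $f=\mathcal P+\mathcal C$ and frames $\Theta$ and $\Phi=\{\phi_\nu\}$, the algorithm of [4] computes
$$(\mathcal P^\star,\mathcal C^\star)\in\operatorname*{arg\,min}_{f_1+f_2=f}\ \|\Theta^*f_1\|_1+\|\Phi^*f_2\|_1. \tag{2}$$
For a set $\Lambda$ of indices of $\Phi$, put
$$\kappa(\Lambda,\Phi;\Theta)=\sup_{\|\Theta^*f\|_1\le1}\|1_\Lambda\Phi^*f\|_1,\qquad \mu_c(\Lambda,\Phi;\Theta^d)=\sup_a\sum_{\nu\in\Lambda}|\langle\phi_\nu,\theta_a^d\rangle|,$$
and let $\mu(\Lambda,\Phi;\Theta)=\inf_{\Theta^d\in\mathbb D_\Theta}\mu_c(\Lambda,\Phi;\Theta^d)$. The joint concentration and the cluster coherence of [4] are
$$\bar\kappa(\Lambda_1,\Lambda_2)=\max\{\kappa(\Lambda_1,\Theta;\Phi),\kappa(\Lambda_2,\Phi;\Theta)\},$$
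$$\mu_c(\Lambda_1,\Lambda_2)=\max\{\mu(\Lambda_1,\Theta;\Phi),\mu(\Lambda_2,\Phi;\Theta)\}.$$

Let the clusters be finite, and let $\delta=\|1_{\Lambda_1^c}\Theta^*\mathcal P\|_1+\|1_{\Lambda_2^c}\Phi^*\mathcal C\|_1<\infty$. By minimality, the $l_1$ norm of the error coefficients off the clusters exceeds their norm on the clusters by at most $2\delta$. Hence, as in [4, Proposition 3.3], $\bar\kappa<\frac12$ implies
$$\|\mathcal P^\star-\mathcal P\|_2+\|\mathcal C^\star-\mathcal C\|_2\le\frac{C\delta}{1-2\bar\kappa}. \tag{3}$$
The criterion of [4, Theorem 3.6] is $\mu_c(\Lambda_1,\Lambda_2)<\frac12$, and it rests on the inequality $\kappa\le\mu$. We call $\mu/\kappa$ the *loss*.

## 3. A converse to the coherence bound

### 3.1. Cluster coherence and dual frames

We begin with two tools which bound $\mu$ from below and from above.

**Lemma 3.1.** *Let $\Lambda^1,\dots,\Lambda^n\subset\Lambda$ be disjoint and $f_1,\dots,f_n\in L^2$. Every $\Theta^d\in\mathbb D_\Theta$ satisfies*
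$$\sum_q\|1_{\Lambda^q}\Phi^*f_q\|_1\le\mu_c(\Lambda,\Phi;\Theta^d)\sum_a\max_q|\langle f_q,\theta_a\rangle|.$$

*Proof.* Insert $\langle f_q,\phi_\nu\rangle=\sum_a\langle f_q,\theta_a\rangle\langle\theta^d_a,\phi_\nu\rangle$, take absolute values, and sum over $q$ and $\nu\in\Lambda^q$ first. ∎

**Lemma 3.2.** *Let $\Lambda$ be finite and let $\{g_a\}$ be bounded in $L^2$. Suppose that $\langle f,\phi_\nu\rangle=\sum_a\langle f,\theta_a\rangle\langle g_a,\phi_\nu\rangle$ whenever $\nu\in\Lambda$ and $\Theta^*f\in l_1$. Then*
$$\mu(\Lambda,\Phi;\Theta)\le B:=\sup_a\|1_\Lambda\Phi^*g_a\|_1,$$
*even if the infimum is restricted to dual frames.*

*Proof.* Let $V$ be the span of the cluster, normed by $\|1_\Lambda\Phi^*\cdot\|_1$. Let $P$ be the orthogonal projection onto $V$, and let $\{v_i\}$ be an orthonormal basis of $V$. With the canonical dual $\{\tilde\theta_a\}$, put $c^0=(P\tilde\theta_a)_a$. Let $Z$ consist of the square summable $V$-valued sequences $c$ with $\sum_a\langle f,\theta_a\rangle c_a=0$ for all $f$. For $c\in Z$, the sequence $\{\tilde\theta_a-c_a\}$ is a dual frame, and its coherence is the norm of $c^0-c$ in $c_0(V)$.

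Let $u\in l_1(V^*)$ have norm one and annihilate $Z$. Then $(u_a(v_i))_a$ lies in the range of $\Theta^*$, which is closed. So it equals $\Theta^*f_i$ for some $f_i$, and
$$u(c^0)=\sum_i\langle f_i,v_i\rangle=\sum_au_a(Pg_a)\le B.$$
By the Hahn–Banach theorem, $\operatorname{dist}(c^0,Z)\le B$. ∎

Applying (K2) to the map $\Theta^*f\mapsto Pf$ on a subspace of $l_1$, we get for arbitrary frames
$$\kappa\le\mu\le\sqrt{|\Lambda|}\,\kappa. \tag{4}$$
For wavelet molecules, the size of the cluster plays no role.

**Theorem 3.3.** *Let $\Theta$ be a frame of wavelet molecules for $L^2(\mathbb R^2)$, and let $\Phi$ be any frame. Let $j\ge2$, and let $\Lambda$ be a finite set with $\operatorname{supp}\hat\phi_\nu\subset[-4^j,4^j]^2$ for $\nu\in\Lambda$. Then*
$$\mu(\Lambda,\Phi;\Theta)\le Cj\log j\cdot\kappa(\Lambda,\Phi;\Theta),$$
*where $C$ depends only on $\Theta$.*

For such a cluster $\Lambda_2$ and any finite $\Lambda_1$, the theorem and (4) give
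$$\bar\kappa\le\mu_c(\Lambda_1,\Lambda_2)\le\max\{Cj\log j,\sqrt{|\Lambda_1|}\}\,\bar\kappa.$$
Thus the two quantities have the same exponential rate whenever the point cluster has $2^{o(j)}$ elements. The proof follows in Subsection 3.3.

### 3.2. Weighted estimates

Let $A=(\langle\theta_a,e_p\rangle)_{a,p}$. By the frame property, $A$ is bounded above and below on $l_2$. Let $X_k\subset l_2$ consist of the sequences supported on levels $\ge k$. Let $\Pi_k$ be the projection onto $X_k$ which is orthogonal for the inner product $\langle Ax,Ax'\rangle$.

Fix $z\in\mathbb R^2$. All constants below are independent of $z$ and $k$. For an index of either kind, with level $l$ and position $y$, put
$$\tau_k=1+2^{k-l}+2^k|y-z|,$$
and write $\|x\|_{(k)}=\|\tau_k^{-8}x\|_2$. These norms decrease in $k$. With $\omega=\omega(a,p)$, we have
$$|\tau_k(a)-\tau_k(p)|\le2^{k-\max\{l(a),l(p)\}}(\omega-1),\qquad\text{hence}\qquad \omega^{-1}\le\frac{\tau_k(a)}{\tau_k(p)}\le\omega. \tag{5}$$

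**Lemma 3.4.** *There is $\vartheta\in(0,1]$ such that, for $u=\tau_k^{-8}$ and for $u=\tau_k^{-8}2^{-\vartheta|l-m|}$ with any $m$,*
$$\|u\,\Pi_kx\|_2\le C\|uAx\|_2\le C'\|ux\|_2,\qquad x\in l_2.$$

*Proof.* Since $u(a)/u(p)\le\omega^9$, the second inequality follows from (1) and Schur's test.

For the first, let $r\ge1$ and $\vartheta=1/r$. We replace $\tau_k$ by $\tau_k+r$, which changes $u$ by a bounded factor once $r$ is fixed. If $l(p)\ge k$, then by (5) both $u(a)/u(p)$ and its inverse are at most $(1+\omega/r)^9\le1+2^9\omega^9/r$. By Schur's test, the restrictions of $uAu^{-1}$ and $u^{-1}Au$ to $X_k$ differ from that of $A$ by at most $C/r$ in norm, with $C$ independent of $r$.

Put $x'=\Pi_kx$, and note that $u^2x'\in X_k$. For a fixed large $r$, we obtain
$$c\|ux'\|_2^2\le\langle uAx',u^{-1}Au^2x'\rangle=\langle uAx,u^{-1}Au^2x'\rangle\le C\|uAx\|_2\|ux'\|_2.\qquad∎$$

A function $\chi$ on $\mathbb R^2$ acts on sequences by $(\chi x)_p=\chi(y_p)x_p$. The next lemma is where the dimension matters.

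**Lemma 3.5.** *Let $\chi$ be supported in $z+2^{-k}[-1,1]^2$, with $|\chi|\le1$ and Lipschitz constant at most $2^{k+3}$. Then*
$$\|A(\chi x_{\ge k})\|_1\le C\|\tau_k^{-8}Ax\|_1+C\|x_{<k}\|_{(k)},\qquad x\in l_2.$$

*Proof.* Put $\tilde\chi=\chi(y)1_{\{l\ge k\}}$ on both kinds of indices. Where $\tilde\chi\ne0$ we have $\tau_k\le4$, so $\|\tilde\chi Ax\|_1\le C\|\tau_k^{-8}Ax\|_1$.

Next, $|\tilde\chi(a)-\tilde\chi(p)|\le8\cdot2^{k-l(p)}\omega$. This is the Lipschitz bound if both levels are at least $k$, and otherwise $2^{k-l(p)}\omega\ge1$. If the difference is nonzero, then $\tau_k(p)\le4\omega$ by (5). Therefore
$$|\tilde\chi(a)-\tilde\chi(p)|\le C\,2^{k-l(p)}\omega^{11}\tau_k(p)^{-10}.$$
By (1) and the Cauchy–Schwarz inequality,
$$\|A\tilde\chi x-\tilde\chi Ax\|_1\le C\sum_m2^{k-m}\Big(\sum_{l(p)=m}\tau_k(p)^{-4}\Big)^{1/2}\|x_{[m]}\|_{(k)}.$$
In the plane, the inner sum is at most $C4^{m-k}$ for $m\ge k$, and at most $C16^{m-k}$ for $m<k$. So the right side is at most $C\|x_{<k}\|_{(k)}+C\sum_{m\ge k}\|x_{[m]}\|_{(k)}$.

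For $m\ge k$, we apply Lemma 3.4 with $u_m=\tau_k^{-8}2^{-\vartheta|l-m|}$ to $x_{\ge k}$ and to $x_{<k}$. This gives
$$\|x_{[m]}\|_{(k)}\le C\|u_mAx_{\ge k}\|_2\le C\|u_mAx\|_1+C2^{-\vartheta(m-k)}\|x_{<k}\|_{(k)}.$$
Summation over $m\ge k$ proves the claim. ∎

We now remove the term $\|x_{<k}\|_{(k)}$ at the price of a few linear conditions. For $Q=(k,z)$, put
$$\beta_Q=\sum_{k'=0}^k8^{k'-k}\tau_{k'}^{-8}.$$

**Lemma 3.6.** *There is a closed subspace $Y_Q\subset l_2$ of codimension at most $C\log(k+1)$ on which $\|x_{<k}\|_{(k)}\le C\|\beta_QAx\|_1$.*

*Proof.* Let $k'\le k$. We first show that $\ker\Pi_{k'}$ has a closed subspace of codimension at most $C$ on which
$$\|x\|_{(k)}\le C2^{-6(k-k')}\|x\|_{(k')}. \tag{6}$$

If $x\in\ker\Pi_{k'}$ and $m\ge k'$, then $x=(I-\Pi_m)x_{<m}$. By Lemma 3.4, $\|x\|_{(m)}\le C\|x_{<m}\|_{(m)}$. Let $T\in\mathbb N$. At most $D=\lceil C4^T\rceil$ indices have $l(p)<m+T$ and $\tau_m(p)<2$, and $\tau_m\ge2$ implies $\tau_{m+T}\ge2^{T-1}\tau_m$. If $x$ vanishes at these indices, then
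$$\|x\|_{(m+T)}\le C\|x_{<m+T}\|_{(m+T)}\le C2^{-8T}\|x\|_{(m)}\le2^{-7T}\|x\|_{(m)}.$$
Here $C$ is independent of $T$, and we fix $T$ so large that the last inequality holds.

Let $F\subset\ker\Pi_{k'}$ have dimension $7D$. The identity from $(F,\|\cdot\|_{(m)})$ to $(F,\|\cdot\|_{(m+T)})$ is a contraction, and at least $6D$ of its singular values are at most $2^{-7T}$. So it multiplies volumes by at most $2^{-42DT}$. Composing $\lfloor(k-k')/T\rfloor$ such maps, we find $0\ne x\in F$ with $\|x\|_{(k)}\le\lambda\|x\|_{(k')}$, where $\lambda=2^{6T-6(k-k')}$.

Thus the form $\|x\|_{(k)}^2-\lambda^2\|x\|_{(k')}^2$ is positive definite only on subspaces of dimension less than $7D$. Take a maximal such subspace. On its orthogonal complement with respect to the form, the form is nonpositive. This proves (6).

Now let $k_i=\max\{k+1-2^i,0\}$. For each of the at most $C\log(k+1)$ indices $i\ge0$ with $k_i>0$, put $x^i=(\Pi_{k_{i+1}}-\Pi_{k_i})x$. Then $x^i\in\ker\Pi_{k_i}$, and $\sum_ix^i=x-\Pi_kx$ agrees with $x$ on the levels below $k$. By Lemma 3.4,
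$$\|x^i\|_{(k_i)}\le C\|\tau_{k_{i+1}}^{-8}Ax\|_1.$$
Let $Y_Q$ consist of those $x$ for which each $x^i$ lies in the subspace of (6) with $k'=k_i$. Since $k-k_{i+1}\le2(k-k_i)+1$, every $x\in Y_Q$ satisfies
$$\|x_{<k}\|_{(k)}\le\sum_i\|x^i\|_{(k)}\le C\sum_i8^{k_{i+1}-k}\|\tau_{k_{i+1}}^{-8}Ax\|_1\le C\|\beta_QAx\|_1.\qquad∎$$

### 3.3. Proof of Theorem 3.3

Let $n=2j+2$, so that the cluster is orthogonal to all $e_p$ with $l(p)\ge n$. Let $X$ be the Banach space $\{x\in l_2:Ax\in l_1\}$ with norm $\|Ax\|_1$.

For $0\le k\le n$, let $\mathcal Q_k$ be the set of pairs $(k,z)$ with $z\in2^{-k}\mathbb Z^2$. The sum of $\tau_{k'}(a)^{-8}$ over these $z$ is at most $C4^{k-k'}$. Hence
$$\sup_a\sum_{Q\in\mathcal Q_k}\beta_Q(a)\le C. \tag{7}$$
We add to each $\beta_Q$ a positive constant, choosing these constants with total sum at most one. Then (7) still holds, and $\|\beta_QAx\|_1$ is an equivalent norm on $X$. By (K1), there is a projection $\pi_Q$ of $X$ onto $X\cap Y_Q$ which has norm at most $C\sqrt{\log n}$ for this norm. For $k=0$ it is the identity.

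The functions $\chi_Q(y)=\prod_{i=1}^2(1-2^k|y_i-z_i|)_+$, $Q\in\mathcal Q_k$, form a partition of unity. Define, coordinatewise,
$$G_kx=\sum_{Q\in\mathcal Q_k}\chi_Q(\pi_Qx)_{\ge k}.$$
Then $G_0x=x$, and $G_nx$ vanishes on the levels below $n$. Moreover,
$$G_k-G_{k+1}=\sum_{Q\in\mathcal Q_k,\ Q'\in\mathcal Q_{k+1}}U_{QQ'},\qquad U_{QQ'}x=\chi_Q\chi_{Q'}\big[(\pi_Qx)_{\ge k}-(\pi_{Q'}x)_{\ge k+1}\big].$$
We keep only the pairs with $\chi_Q\chi_{Q'}\not\equiv0$. Each $Q$ and each $Q'$ then occurs boundedly often.

The cutoff $\chi_Q\chi_{Q'}$ is admissible in Lemma 3.5 for both $Q$ and $Q'$. Together with Lemma 3.6, this gives
$$\|AU_{QQ'}x\|_1\le C\sqrt{\log n}\ \|(\beta_Q+\beta_{Q'})Ax\|_1.$$
Also, $U_{QQ'}x=0$ if $x\in Y_Q\cap Y_{Q'}$ and $\chi_Qx_{[k]}=0$. So $U_{QQ'}$ has rank at most $C\log n$. We regard it as an operator on the subspace $(\beta_Q+\beta_{Q'})AX$ of $l_1$ and extend it by (K2). This yields $b_a^{QQ'}\in X$ with
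$$U_{QQ'}x=\sum_a(Ax)_a\,b_a^{QQ'},\qquad\|Ab_a^{QQ'}\|_1\le C\log n\,\big(\beta_Q(a)+\beta_{Q'}(a)\big).$$

Let $b_a$ be the sum of the $b_a^{QQ'}$ over all pairs and all $k<n$. By (7), $\|Ab_a\|_1\le Cn\log n$, and
$$x-G_nx=\sum_a(Ax)_ab_a,\qquad x\in X,$$
with absolute convergence in $X$. The functions $g_a=\sum_p(b_a)_pe_p$ therefore satisfy the hypothesis of Lemma 3.2. Finally,
$$\|1_\Lambda\Phi^*g_a\|_1\le\kappa(\Lambda,\Phi;\Theta)\|\Theta^*g_a\|_1\le Cn\log n\cdot\kappa(\Lambda,\Phi;\Theta).\qquad∎$$

## 4. Construction of the frames

### 4.1. Bandlimited $\alpha$-shearlets

Fix $\alpha\in[1,2)$, and put $R_j=4^j$, $M_j=2^{\alpha j}$ and $L_j=R_j/M_j$. We drop the subscript when the scale is clear.

Let $\Phi_\alpha,\Phi^d_\alpha$ be the dual pair of [4, Section 4.3], in the $L^2$ normalization. We take the windows and cone cutoffs to be smooth, real and even. The window $W$ is supported in $\frac1{32}\le|\xi|_\infty\le\frac14$, with $W(0,\cdot)\not\equiv0$. The bump function $v$ is supported in $[-\frac32,\frac32]$, and we take $v(0)\neq0$. The vertical shearlet with shear $s$ and translation $b\in\mathbb Z^2$ is given by
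$$\hat\phi_{j,s,b}(\xi)=(RM)^{-1/2}\chi_{\rm v}(\xi)\,W(\xi/R)\,v(L\xi_1/\xi_2-s)\,e^{-2\pi\mathrm i(\xi_1b_1/M+\xi_2(b_2-sb_1)/R)}.$$
The cone cutoff $\chi_{\rm v}$ equals one on the support when $|s|\le1$ and $j$ is large. Equivalently,
$$\phi_{j,s,b}(x)=(RM)^{1/2}g_{j,s}(Mx_1-b_1,\ Rx_2+sMx_1-b_2), \tag{8}$$
where the $\hat g_{j,s}$ have supports in a fixed compact set and uniformly bounded derivatives of each order. Horizontal shearlets arise by exchanging the coordinates. Dual shearlets have the same form with other cutoffs.

### 4.2. A frame of wavelet molecules

Let $\hat\Upsilon=W(0,\cdot)$. Since $\hat\Upsilon$ vanishes near zero, there is a smallest $l_0\in\mathbb Z$ such that $\int\Upsilon(t)\psi(2^{l_0}t-m_0)\,dt\ne0$ for some $m_0\in\mathbb Z$. We fix such an $m_0$.

To the dyadic interval $I=2^{-l}[m,m+1)$ we attach the three Meyer wavelets of level $l$ and position $2^{-l}(m,m_0)$. Given a sequence $x$, let $d_I\in\mathbb R$ be its entry at the wavelet
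$$e_I=2^l\varphi(2^l\cdot-m)\otimes\psi(2^l\cdot-m_0).$$
We combine the other two entries into a number $\zeta_I\in\mathbb C$.

For each large $j$, put
$$h_j=\lceil3\log_2j\rceil,\qquad n_j=\Big\lfloor\frac j{8(h_j+3)}\Big\rfloor\asymp\frac j{\log j},\qquad t_j=\big\lceil3\log_2(n_j^{-3/4}L_j^{1/2})\big\rceil.$$
We build a tree of dyadic intervals, in which each parent passes a linear function of its pair $(\zeta,d)$ to each child. The family $\mathcal S_1$ consists of the root, which is a longest dyadic interval in $[\frac1{j+1},\frac1j)$. Round $q=1,\dots,n_j$ has three steps.

**(R1)** Each interval of $\mathcal S_q$ is bisected $h_j$ times, which produces a family $\mathcal M_q$. In each bisection, both halves are passed $(\zeta/2,\,2^{-2/3}d)$.

**(R2)** Each interval of $\mathcal M_q$ is cut into eight equal parts. The first four belong to $\mathcal S_{q+1}$ and are passed $((\zeta+\mathrm i^rd)/4,\,0)$, for $r=0,1,2,3$. The fifth, called an *exit* of round $q$, is passed $(0,d/2)$. The other three are discarded.

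**(R3)** Each exit is bisected down to level $2j+l_0$. Both halves are passed $(0,d/2)$, except in the last $t_j$ bisections, where they are passed $(0,2^{-2/3}d)$.

We call the intervals of $\mathcal S_{n_j+1}$ *terminal*. For large $j$, all intervals produced by (R1) and (R2) have level at most $j/4$, and $0\le t_j\le\frac32j+1$. So (R3) makes sense. Different trees are disjoint.

Let $Sx$ be the sequence whose entries at a child are the values passed by its parent, and whose other entries vanish. For a single parent, each rule has $l_2$ norm at most $2^{-1/6}$. Hence $\|S\|_{l_2\to l_2}\le2^{-1/6}$, and the functions
$$\theta_p=e_p-\sum_{p'}S_{pp'}e_{p'}$$
form a Riesz basis. **We let $\Theta$ consist of these functions together with the two wavelets carrying $\zeta_I$ for each terminal interval $I$.** Every element combines at most three Meyer wavelets, whose mutual distances $\omega$ are bounded. So $\Theta$ is a frame of wavelet molecules.

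For $f=\sum_px_pe_p$, the sequence $\Theta^*f$ consists of the *residual* $(I-S)x$ and of the real and imaginary parts of the terminal $\zeta_I$. Let $\mathcal N_j$ be the part of $\|\Theta^*f\|_1$ attached to the $j$th tree. On this tree, put
$$\mathsf d_q=\sum_{J\in\mathcal M_q}|d_J|,\qquad D^q=\Big(\sum_{J\in\mathcal M_q,\,J\subset I}d_J\Big)_{I\in\mathcal S_q}.$$

**Lemma 4.1.** *For every $f\in L^2$, the following hold.*

1. $(\sum_q\mathsf d_q^2)^{1/2}\le2\mathcal N_j$.
2. $\sum_q\|D^q\|_2\le C\mathcal N_j$.
3. *The entries of $x$ of level $l$ on the $j$th tree have $l_1$ norm at most $C\big(\sqrt l+\sqrt{n_j}\,2^{(t_j+l-2j)/3}\big)\mathcal N_j$.*

*Proof.* For $\zeta\in\mathbb C$ and $d\in\mathbb R$, we have
$$\frac14\sum_{r=0}^3|\zeta+\mathrm i^rd|\ge\big(|\zeta|^2+d^2/4\big)^{1/2}. \tag{9}$$
Indeed, rotate the plane so that $\zeta\ge0$, and reflect each of the four points into the upper half plane. Their mean then has real part $\zeta$ and imaginary part at least $|d|/2$.

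For $J\in\mathcal M_q$, let $\Delta_J=\frac14\sum_r|\zeta_J+\mathrm i^rd_J|-|\zeta_J|\ge0$, and put $\Delta^q=\sum_{J\in\mathcal M_q}\Delta_J$. Let $\mathsf a_q$ and $\mathsf s_q$ be the $l_1$ and $l_2$ norms of $(\zeta_I)_{I\in\mathcal S_q}$. Let $\varepsilon_q$ be the sum of the moduli of the $\zeta$-residuals at the intervals produced by (R1) and (R2) in round $q$. Then $\mathsf a_{n_j+1}+\sum_q\varepsilon_q\le\mathcal N_j$.

Up to residuals, step (R1) preserves the $l_1$ norm of $\zeta$ and multiplies its $l_2$ norm by $2^{-h_j/2}\le\frac12$. Combining this with (R2), (9) and Minkowski's inequality, we get
$$\mathsf a_{q+1}+\varepsilon_q\ge\mathsf a_q+\Delta^q,\qquad\mathsf a_{q+1}+\varepsilon_q\ge\big(\mathsf a_q^2+\mathsf d_q^2/4\big)^{1/2},\qquad\mathsf s_{q+1}\le\tfrac12\mathsf s_q+\Delta^q+\varepsilon_q.$$
By induction, the second inequality gives $\frac12(\sum_{i\le q}\mathsf d_i^2)^{1/2}\le\mathsf a_{q+1}+\sum_{i\le q}\varepsilon_i$. This proves the first claim.

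The first inequality gives $\mathsf a_q\le\mathcal N_j$ and $\sum_q\Delta^q\le\mathcal N_j$. Since $\mathsf s_1=\mathsf a_1$, the third then gives $\sum_q\mathsf s_q\le C\mathcal N_j$. From $|d_J|\le2|\zeta_J|+\Delta_J$ we obtain $\|D^q\|_2\le2\mathsf s_q+2\varepsilon_q+\Delta^q$. This proves the second claim.

For the third, the $\zeta$-entries of any one level have norm at most $C\mathcal N_j$. The $d$-entries of one level in step (R1) of round $q$ have norm at most $\mathsf d_q+\mathcal N_j\le3\mathcal N_j$, and the terminal $d$-entries are residuals. It remains to consider the exits and their descendants. At level $l$ they stem from at most $\min\{l,n_j\}$ rounds. By (R3), their $d$-entries have norm at most
$$\max\{1,2^{(t_j+l-2j-l_0)/3}\}\Big(\sum_{q\le\min\{l,n_j\}}\mathsf d_q+\mathcal N_j\Big).$$
The first claim and the Cauchy–Schwarz inequality finish the proof. ∎

We next define test functions on the $j$th tree. For a round $q$ and signs $\sigma\in\{\pm1\}^{\mathcal S_q}$, let $f_{q,\sigma}$ be the function whose residual equals $2^{-h_j/3}\sigma_I/|\mathcal S_q|$ at $e_I$ for $I\in\mathcal S_q$, and vanishes elsewhere. Following the rules, we find $d_J=\sigma_I/|\mathcal M_q|$ for $J\in\mathcal M_q$ with $J\subset I$. We also find $|\zeta_I|=1/|\mathcal S_{n_j+1}|$ for every terminal $I$. Consequently,
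$$\sum_a\max_{q,\sigma}|\langle f_{q,\sigma},\theta_a\rangle|\le n_j2^{-h_j/3}+2\le3. \tag{10}$$

### 4.3. Sharpness of Theorem 3.3

**Theorem 4.2.** *For the frame $\Theta$ above, there are a frame $\Phi$ and finite clusters $\Lambda_j$ with Fourier supports in $[-4^j,4^j]^2$ such that, for all large $j$,*
$$\mu(\Lambda_j,\Phi;\Theta)\ge c\,\frac j{\log j}\,\kappa(\Lambda_j,\Phi;\Theta)>0.$$

*Proof.* The number $|\mathcal S_q|$ is a power of two, so there is a Hadamard matrix $H^q$ of this order. Let $\Lambda_j$ consist of the functions
$$\phi_{q,\sigma}=\frac{2^{-h_j/2}}{|\mathcal S_q|}\sum_{I\in\mathcal S_q}\sigma_I\sum_{J\in\mathcal M_q,\,J\subset I}e_J,$$
where $q\le n_j$ and $\sigma$ is a row of $H^q$. Taken over all $j$, these functions are pairwise orthogonal and have norm at most one. Adding an orthonormal basis gives a frame $\Phi$.

Since $\|H^qD^q\|_1\le|\mathcal S_q|\,\|D^q\|_2$, the second part of Lemma 4.1 yields $\kappa\le C2^{-h_j/2}$. On the other hand, $\langle f_{q,\sigma},\phi_{q,\sigma}\rangle=2^{-h_j/2}/|\mathcal S_q|$. Lemma 3.1 with singletons and (10) give $\mu\ge2^{-h_j/2}n_j/3$. ∎

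**Remark 4.3.** Theorem 3.3 fails for the canonical dual. To see this, bisect $[t,t+1)$ exactly $t$ times, for each $t\in\mathbb N$, always passing $(0,2^{-2/3}d)$. Add to the resulting Riesz basis the $2^t$ wavelets $e_I$ of the last level, and take them as the cluster. Then $\kappa\le1$. The canonical dual of the root element is the least squares solution of $Ax=1_{\{\rm root\}}$. Its entries on the last level are equal, and their $l_2$ norm is $2^{-t/6}/(1+\sum_{i=0}^t2^{-i/3})$. So its coherence with the cluster is at least $c2^{t/3}$.

### 4.4. Three dimensions

**Proposition 4.4.** *There is a frame $\Theta$ for $L^2(\mathbb R^3)$ which satisfies the analogue of Definition 2.1 with every exponent and has the following property. For some orthonormal basis $\Phi$ and finite clusters $\Lambda_j$ with Fourier supports in $[-4^j,4^j]^3$, the loss is at least $c(4/3)^{j/2}$ for all large $j$.*

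*Proof.* By [15], there are $C_0\in\mathbb N$ and $c_0>0$ such that, for each $s$ and $m=C_0s$, some $m\times s$ sign matrix $H$ satisfies $\|Hy\|_1\ge c_0m\|y\|_2$ for all $y\in\mathbb R^s$. Put $t=2j-1$, and take the largest $s$ with $2ms(3/4)^t\le1$. Consider the array of unit cubes
$$B_{bi}=[i,i+1)\times[b,b+1)\times[j,j+1),\qquad1\le b\le m,\quad1\le i\le s.$$

For a dyadic cube $K$, let $u_K,v_K$ be the coefficients of two fixed types of Meyer wavelet attached to $K$. Let $S$ pass $(u/3,v/3)$ from each cube of level less than $t$ in the array to its eight children. We do this for all large $j$. Then $\|S\|=\sqrt8/3<1$.

Let $F_{bi}$ be the set of the $4^t$ cubes of level $t$ in $B_{bi}$ which touch the face $x_1=i$. The frame $\Theta$ consists of the rows of $I-S$ and of the following functionals, for cubes $K$ of level $t$ in the array.

* (a) $u_K-u_{K'}$, where $K,K'$ share a face and lie in the same column $\bigcup_bB_{bi}$.
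* (b) $v_K-v_{K^-}-H_{bi}u_K1_{\{K\in F_{bi}\}}$ for $K\subset B_{bi}$. Here $K^-$ is the preceding cube in the $x_1$-direction, and its term is omitted if it lies outside the array.
* (c) $v_K/m$, where $K$ touches the face $x_1=s+1$.

This is a frame whose elements are bounded combinations of at most three neighboring wavelets.

Let $U_{bi}=\sum_{K\in F_{bi}}u_K$, and let $N_i$ be the sum of the moduli of the functionals (a) in column $i$. The number $2^{-t}\sum_{K\subset B_{bi}}u_K$, summed over level $t$, is the average of the sums of $u$ over the layers of $B_{bi}$, both in the $x_1$-direction and in the $x_2$-direction. Sums over two parallel layers in one cube, or over two $x_2$-layers in one column, differ by at most $N_i$. Hence $|U_{bi}-U_{1i}|\le3N_i$.

For fixed $b$, the functionals (b) add up to the sum of the $v_K$ on the last face of $B_{bs}$, minus $\sum_iH_{bi}U_{bi}$. Therefore
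$$\sum_b\Big|\sum_iH_{bi}U_{1i}\Big|\le3m\|\Theta^*f\|_1,\qquad\text{and so}\qquad\sum_i|U_{1i}|\le C\sqrt s\,\|\Theta^*f\|_1.$$
Let $\Lambda_j$ consist of the functions $\phi_i$ with $\langle f,\phi_i\rangle=2^{-t}U_{1i}$. Taken over all $j$, they are orthonormal, and we complete them to a basis $\Phi$. We have shown that $\kappa\le C2^{-t}\sqrt s$.

Let $f_i$ have, at level $t$, the values $u=4^{-t}$ on column $i$ and $v=4^{-t}H_{bi}$ on $B_{bi'}$ for $i'\ge i$. At each level $l<t$, let it have $3^{t-l}$ times these values, and let all other coefficients vanish. The functionals (a) and (b) vanish on $f_i$. In $\sum_a\max_i|\langle f_i,\theta_a\rangle|$, the functionals (c) contribute $1$, and the rows of $I-S$ contribute at most $2ms(3/4)^t\le1$. Since $\langle f_i,\phi_i\rangle=2^{-t}$, Lemma 3.1 gives $\mu\ge2^{-t}s/2$. The loss is thus at least $c\sqrt s\ge c'(4/3)^{j/2}$. ∎

## 5. Multi-scale component separation

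We use the model of [4]. The pointlike part is $\mathcal P=\sum_{i=1}^Kc_i|x-x_i|^{-\lambda_i}$, with $c_i>0$ and $0<\lambda_i<2$. The curvelike part is given by
$$\langle\mathcal C,f\rangle=\int w(t)f(t,0)\,dt,$$
where $w$ is smooth and supported in $[-\rho,\rho]$. We assume $w(0)>0$. With $\hat F_j=W(\cdot/R_j)$, the components at scale $j$ are $\mathcal P_j=F_j*\mathcal P$ and $\mathcal C_j=F_j*\mathcal C$.

**Theorem 5.1.** *Let $\alpha\in[1,2)$, and let $\Theta$ be the frame of Subsection 4.2. For all large $j$, the following hold.*

1. *There are finite clusters $\Lambda_{1,j}$ in $\Theta$ and $\Lambda_{2,j}$ in $\Phi_\alpha$ with $\bar\kappa(\Lambda_{1,j},\Lambda_{2,j})\le C(\log j/j)^{1/4}$ and $\delta=O(2^{-Nj})$ for all $N$. Every solution of (2) for $\mathcal P_j+\mathcal C_j$ satisfies*
$$\|\mathcal P_j^\star-\mathcal P_j\|_2+\|\mathcal C_j^\star-\mathcal C_j\|_2=O(2^{-Nj})\quad\text{for all }N.$$
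2. *Every index set $\Lambda$ with $\|1_{\Lambda^c}\Phi_\alpha^*\mathcal C_j\|_1\le\|\mathcal C_j\|_2$ and every $\Theta^d\in\mathbb D_\Theta$ satisfy*
$$\mu_c(\Lambda,\Phi_\alpha;\Theta^d)\ge c\,(j/\log j)^{1/4}.$$

The error bound of [4, Theorem 3.6] is at least a constant multiple of $\delta$. By the second part, no choice of clusters and pseudo-duals lets that theorem prove even that the relative error in $\mathcal C_j$ tends to zero. We give the proof after three groups of estimates.

Fix $0<\epsilon<(2-\alpha)/4$ and a large constant $C_1$, and define
$$\Lambda_{1,j}=\{a:\ |l(a)-2j|\le C_1,\ R_j\min_i|y_a-x_i|\le2^{\epsilon j}\},$$
$$\Lambda_{2,j}=\{\text{vertical }(j',s,b):\ |j'-j|\le1,\ |s|\le1,\ |b_1|\le2\rho M_{j'},\ |b_2-sb_1|\le2^{\epsilon j}\}.$$

### 5.1. Sparse representation error

The following estimate is a variant of those in [4, Section 5.2].

**Proposition 5.2.** *For these clusters, $\delta=O(2^{-Nj})$ for all $N$.*

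*Proof.* We have $\mathcal P_j=\sum_iR^{\lambda_i}u_i(R(\cdot-x_i))$, where the $u_i$ are Schwartz functions with Fourier support in $\operatorname{supp}W$. So $\langle\mathcal P_j,\theta_a\rangle$ vanishes unless $|l(a)-2j|\le C_1$. In that case it is bounded by $C_NR\sum_i\langle R(y_a-x_i)\rangle^{-N}$. This settles the pointlike part.

For the segment, only the scales $|j'-j|\le1$ occur. The function $F_j*\phi_\nu$ again has the form (8), with a generator $\tilde g$ obeying the same bounds. Thus a vertical coefficient equals
$$(R_{j'}M_{j'})^{1/2}\int w(t)\,\tilde g(M_{j'}t-b_1,\ sM_{j'}t-b_2)\,dt.$$
For $|s|\le1$, this is at most $C_NR\max_{|t|\le\rho}\langle M_{j'}t-b_1\rangle^{-N}\langle b_2-sb_1\rangle^{-N}$. The sum of these bounds off the cluster decays faster than any power of $2^{-j}$.

For vertical shearlets with $|s|\ge2$, and for all horizontal ones, we have $|\xi_1|\ge cM$ on the Fourier support. There, $\hat w(\xi_1)$ and all its derivatives are $O(2^{-Nj})$ for every $N$. Integration by parts in the frequency variables of $\tilde g$ bounds the coefficient by $C_N2^{-Nj}\langle b\rangle^{-3}$. As there are $O(L)$ shears, the claim follows. ∎

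### 5.2. Estimate of joint concentration

**Proposition 5.3.** *We have $\bar\kappa(\Lambda_{1,j},\Lambda_{2,j})\le Cn_j^{-1/4}$.*

*Proof.* An element $\theta_a$ with $a\in\Lambda_{1,j}$ only meets dual shearlets of scale $j+O(1)$. For these, $|\langle\theta_a,\phi^d_\nu\rangle|\le\|\theta_a\|_{L^1}\|\phi_\nu^d\|_\infty\le CL^{-1/2}$. Hence $\kappa(\Lambda_{1,j},\Theta;\Phi_\alpha)\le C2^{2\epsilon j}L^{-1/2}$, which decays exponentially.

By (8), we have $\sum_{\nu\in\Lambda_{2,j}}|\phi_\nu|\le C(RM)^{1/2}$ pointwise. So for $f=\sum_px_pe_p$,
$$\|1_{\Lambda_{2,j}}\Phi_\alpha^*f\|_1\le CL_j^{-1/2}\sum_{|l-2j|\le C}\|x_{[l]}\|_1.$$
Only trees with $j'\ge j-C$ reach these levels. Since $(2-\alpha)/2<2/3$, such trees satisfy
$$\sqrt{n_{j'}}\,2^{(t_{j'}+l-2j')/3}\le Cn_{j'}^{-1/4}L_{j'}^{1/2}2^{-2(j'-j)/3}\le Cn_j^{-1/4}L_j^{1/2}.$$
Off the trees, $x$ equals its residual. The third part of Lemma 4.1 now gives
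$$\|x_{[l]}\|_1\le C\big(\sqrt j+n_j^{-1/4}L_j^{1/2}\big)\|\Theta^*f\|_1,$$
and the claim follows. ∎

### 5.3. Estimate of cluster coherence

**Proposition 5.4.** *For large $j$, and for $\Lambda$ and $\Theta^d$ as in the second part of Theorem 5.1, we have $\mu_c(\Lambda,\Phi_\alpha;\Theta^d)\ge cn_j^{1/4}$.*

*Proof.* For $b\in\mathbb Z$, write $\phi_b=\phi_{j,0,(b,0)}$. By Plancherel's theorem and dominated convergence,
$$L^{-1/2}\langle\mathcal C_j,\phi_b\rangle=\iint\hat w(\xi_1)\,W(\xi_1/R,t)^2\,v\Big(\frac{\xi_1}{Mt}\Big)e^{2\pi\mathrm i\xi_1b/M}\,d\xi_1\,dt=v(0)\|\Upsilon\|_2^2\,w(b/M)+o(1),$$
uniformly in $b$. So $|\langle\mathcal C_j,\phi_b\rangle|\ge cL^{1/2}$ for $b/M\in[0,1/j]$. Since $\|\mathcal C_j\|_2\le CR^{1/2}$, the set $\Lambda$ omits at most $CM^{1/2}$ of these shearlets.

Let $\Lambda^q$ consist of the $\phi_b$ in $\Lambda$ for which $b/M$ lies in the middle half of an exit of round $q$ of the $j$th tree. These sets are disjoint. Let $\ell_q$ be the total length of the exits of round $q$. Each exit $E$ has $M|E|\ge M2^{-j/4}\ge M^{3/4}$. Therefore $|\Lambda^q|\ge M\ell_q/4$.

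Let $f_q$ be the test function $f_{q,\sigma}$ with all signs positive. At each level $l>j/4$, its coefficients equal a constant $\gamma_l$ on the $e_I$ with $I$ inside an exit of round $q$, and vanish elsewhere. By (R3),
$$\gamma_{2j+l_0}=\frac{2^{t_j/3}}{2^{1+l_0}R\,\ell_q},\qquad\gamma_l=0\quad\text{for }l>2j+l_0.$$

Let $\phi_b\in\Lambda^q$ belong to the exit $E$. Only boundedly many levels $l=2j+O(1)$ meet $\phi_b$. By (8), the sum of $|\langle e_I,\phi_b\rangle|$ over the intervals $I\not\subset E$ of these levels is $O(2^{-Nj})$. Up to such an error, we may thus extend the constant coefficients $\gamma_l$ to the whole line. Since $\sum_m\varphi(\cdot-m)=1$ and $\int\phi_b(x)\,dx_1=L^{1/2}v(0)\Upsilon(Rx_2)$, we have
$$\sum_{|I|=2^{-l}}\langle e_I,\phi_b\rangle=L^{1/2}v(0)\,2^{l-2j}\int\Upsilon(t)\,\psi(2^{l-2j}t-m_0)\,dt.$$
By the choice of $l_0$ and $m_0$, this vanishes for $l<2j+l_0$, and is a fixed nonzero multiple of $L^{1/2}$ for $l=2j+l_0$. Hence $|\langle f_q,\phi_b\rangle|\ge cL^{1/2}\gamma_{2j+l_0}$, and
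$$\|1_{\Lambda^q}\Phi_\alpha^*f_q\|_1\ge c\,M\ell_q\cdot L^{1/2}\frac{2^{t_j/3}}{R\,\ell_q}=c\,2^{t_j/3}L^{-1/2}\ge c\,n_j^{-3/4}.$$
We sum over the $n_j$ rounds and apply Lemma 3.1 together with (10). ∎

### 5.4. Proof of Theorem 5.1

Recall that $n_j\asymp j/\log j$. The first part follows from Propositions 5.2 and 5.3 and from (3). The second part is Proposition 5.4. ∎

## 6. Conclusions and future directions

For frames of wavelet molecules in the plane and finite clusters with frequencies at most $4^j$, the worst loss of the dual frame criterion is $j^{1+o(1)}$. It is too small to affect an exponential rate. It is nevertheless large enough for the criterion to miss cases in which separation is accurate to every order.

Three questions remain. Our upper and lower bounds differ by a factor $(\log j)^2$. For the shearlet cluster of a segment, we only exhibit a loss of order $(j/\log j)^{1/2}$. Finally, our examples use different rules at different places and levels, and we do not know whether the loss can be unbounded for a frame generated by dilating and translating finitely many wavelets.
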